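# A Short Proof of a Corrected Form of the Spall–Cristion Convergence Theorem for Smoothed SPSA

Claude

*Autonomous unpublished manuscript*

**Abstract:** Spall and Cristion (1994) gave conditions for the almost sure convergence of simultaneous perturbation stochastic approximation (SPSA) with smoothed gradient estimates and time-varying loss functions. This paper derives their conclusion from one supermartingale inequality for a bounded function of the estimation error. Besides their listed conditions, we assume two facts that their own proof uses: a bound on the smoothing weight by the previous gain, and the summability of the step variances. Both are automatic for nonincreasing gains and Bernoulli perturbations. Two examples show that the published statement is false if either fact is left out. The new argument needs neither the polynomial rates nor the bounded steps of the original, and a bounded moment of any positive order can replace the high moment assumed there.

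*Key words and phrases:* Stochastic approximation, simultaneous perturbation, gradient smoothing, supermartingale, almost sure convergence.

## 1. Introduction

### 1.1. Scope of paper

Spall and Cristion (1994), hereafter S&C, train a neural network controller by a form of SPSA that averages gradient estimates across iterations. Their main theoretical result, the Proposition of their Subsection 4.2, asserts almost sure (a.s.) convergence of the weight estimate under conditions labeled C.0–C.6.

This paper has three goals: (1) to give a short, self-contained proof of that result, (2) to identify the conditions on which it depends, and (3) to correct its statement. The correction is needed because the original proof uses two facts that do not follow from C.0–C.6. We list them as C.7 and C.8 and show that neither can be omitted. We assume nothing beyond what the original proof uses.

### 1.2. Earlier work on convergence

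S&C take a bias estimate from Spall (1992, Lemma 1) and then verify multivariate versions of the four hypotheses of a theorem of Evans and Weber (1986). One verification combines a high moment bound, several polynomial rates, the Markov inequality and the Borel–Cantelli lemma. Another is a separate argument along sample paths. We know of no other proof of their result.

Supermartingale proofs in stochastic approximation go back to Blum (1954), Gladyshev (1965) and Robbins and Siegmund (1971), and ours belongs to that tradition. Sharia (2011) applies the method to time-varying regression functions. Vidyasagar (2025) treats momentum together with biased gradient estimates, but for a fixed loss and with a summable bias. Here a summable bias would mean $\sum a_kc_k^2<\infty$, in the notation of Section 2. S&C do not assume this, and it fails for the gains in their numerical studies.

Two other ideas below have precedents. Kamal (2010) observed that tightness of the iterates can replace a.s. boundedness. Nguyen et al. (2026) project the distance to the solution onto a bounded interval before applying a supermartingale theorem.

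### 1.3. The idea of the proof

The usual Lyapunov function is the squared error, and its gradient is unbounded. The bias and the smoothing term are then multiplied by an error of unknown size. This is why the original proof needs high moments.

We use instead a function of the error norm that increases on an interval $[1/m,m]$ and is constant on either side of it. On that interval the true gradient eventually dominates the bias. Elsewhere the first-order term vanishes. The smoothing term is summable and needs no comparison with the gradient. The only outside result of substance is Doob's convergence theorem.

Section 2 gives the algorithm and two textbook facts. Section 3 contains the conditions and the proof, Section 4 the counterexamples, and Section 5 some closing remarks.

## 2. Background Material: The Smoothed Algorithm and Two Standard Facts

### 2.1. The algorithm

Let $L_k:\mathbb R^p\to\mathbb R$ be the differentiable loss at time $k$, and let $g_k$ be its gradient. From an initial value $\hat\theta_0$ and $G_0=0$, the algorithm computes

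$$
\hat\theta_k=\hat\theta_{k-1}-a_kG_k,\qquad G_k=\rho_kG_{k-1}+(1-\rho_k)\hat g_k . \tag{2.1}
$$

The components of the gradient estimate $\hat g_k$ are

$$
\hat g_{k\ell}=\frac{\hat L_k^{(+)}-\hat L_k^{(-)}}{2c_k\Delta_{k\ell}},\qquad 
\hat L_k^{(\pm)}=L_k(\hat\theta_{k-1}\pm c_k\Delta_k)+\epsilon_k^{(\pm)} . \tag{2.2}
$$

The sequences $a_k,c_k,\rho_k$ are nonrandom, and $\epsilon_k^{(\pm)}$ is measurement noise. The perturbation $\Delta_k$ is drawn independently of the past and has independent components.

We write $E_{k-1}$ for expectation given $\hat\theta_0,\dots,\hat\theta_{k-1}$. These variables determine $G_{k-1}$ through (2.1). We use the Euclidean norm, since a change of norm affects only constants. The letter $C$ denotes a nonrandom constant that is independent of $k$ and may change between occurrences.

### 2.2. Two standard facts

First, a supermartingale that is bounded below by an integrable random variable converges a.s. to a finite limit. This is Doob's theorem (Williams (1991, Ch. 11)).

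Second, if $V:\mathbb R^p\to\mathbb R$ has a Lipschitz gradient, then integration along a segment gives

$$
V(v-s)\le V(v)-\nabla V(v)^Ts+C\|s\|^2\qquad\text{for all }v,s. \tag{2.3}
$$

## 3. Convergence of the Weight Estimate

### 3.1. Regularity conditions

Fix $\theta^*\in\mathbb R^p$. In S&C it is the limit of the minimizers of $L_k$, but we use it only as it appears in the conditions. Conditions C.0–C.6 are those of S&C, with $\beta$ denoting suitable positive constants. Double brackets mark the parts that can be discarded or weakened.

**C.0.** $E(\epsilon_k^{(+)}-\epsilon_k^{(-)}\mid\hat\theta_0,\dots,\hat\theta_{k-1},\Delta_k)=0$ a.s.

**C.1.** The gains $a_k,c_k$ are positive and tend to $0$, with $\sum a_k=\infty$ and $\sum(a_k/c_k)^2<\infty$.

**C.2.** $0\le\rho_k\le1$ and $\rho_k\to0$. ⟦For some $r>0$, both $\rho_k/a_k$ and $c_k^2$ are $O(k^{-r})$.⟧

**C.3.** Each $\Delta_{k\ell}$ is symmetric about $0$ with $|\Delta_{k\ell}|\le\beta$. The second moments of $\epsilon_k^{(\pm)}$, $L_k(\hat\theta_{k-1}\pm c_k\Delta_k)$ and $1/\Delta_{k\ell}$ are at most $\beta$.

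**C.4.** For all large $k$, a.s., $L_k$ has continuous third derivatives on the ball of radius $\beta$ about $\hat\theta_{k-1}$, and they are bounded there by a fixed constant.

**C.5.** ⟦For some $\tau>0$ and all large $k$, $\|\hat\theta_k-\hat\theta_{k-1}\|\le\beta$ a.s. and $E\|\hat\theta_k-\theta^*\|^{\tau+1/r}\le\beta$.⟧

**C.6.** For each $\eta>0$ there are numbers $\delta_k(\eta)>0$ such that

$$(\theta-\theta^*)^Tg_k(\theta)\ge\delta_k(\eta)\quad\text{whenever }\|\theta-\theta^*\|\ge\eta,$$

with $\sum a_k\delta_k(\eta)=\infty$ and $c_k^2/\delta_k(\eta)\to0$. ⟦Also $k^{-\varepsilon}\delta_k(\eta)^{-\tau-1/r}=O(1)$ for some $0<\varepsilon<r\tau$.⟧

The next two conditions are taken from the proof in S&C.

**C.7.** $\rho_k=O(a_{k-1})$.

**C.8.** $\sum_k a_k^2\,E\|G_k-E_{k-1}G_k\|^2<\infty$.

We comment on these two conditions. S&C use the stronger form $\rho_k/a_{k-1}\to0$ of C.7, although their C.2 concerns $\rho_k/a_k$. The full C.2 implies C.7 whenever $a_k=O(a_{k-1})$, and in particular for nonincreasing gains.

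Condition C.8 is item (iii) of their proof, where it is attributed to C.1 and C.3. Since

$$G_k-E_{k-1}G_k=(1-\rho_k)(\hat g_k-E_{k-1}\hat g_k),$$

it does follow from C.1 when $E\|\hat g_k\|^2=O(c_k^{-2})$. That bound is immediate from C.3 if the $|\Delta_{k\ell}|$ are bounded away from zero, as Bernoulli $\pm1$ perturbations are. In general, however, C.3 makes $\hat g_{k\ell}$ a product of two square integrable variables, and such a product need not be square integrable. Spall (2003, Ch. 7) assumes a second moment bound on the ratio of measurement to perturbation directly.

### 3.2. The convergence result

**Proposition.** *Under C.0–C.8, $\hat\theta_k\to\theta^*$ a.s.*

*More generally, assume C.0–C.8 without the bracketed parts. Then, with probability one,*

$$
\text{either}\quad\hat\theta_k\to\theta^*\quad\text{or}\quad\|\hat\theta_k\|\to\infty . \tag{3.1}
$$

*If also $\liminf_k E\|\hat\theta_k-\theta^*\|^q<\infty$ for some $q>0$, then $\hat\theta_k\to\theta^*$ a.s.*

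**Proof.** By Fatou's lemma, the last assumption gives the second alternative in (3.1) probability zero. Condition C.5 implies that assumption, so it suffices to prove (3.1). Put

$$\tilde\theta_k=\hat\theta_k-\theta^*,\qquad s_k=a_kG_k\ \ (s_0=0),\qquad \bar g_k=E_{k-1}\hat g_k .$$

*Step 1: The mean of the gradient estimate.* By C.3 and the Cauchy–Schwarz inequality, $\hat g_k$ is integrable and

$$\bar g_{k\ell}^{\,2}\le\frac{\beta}{4c_k^2}\,E_{k-1}\big(\hat L_k^{(+)}-\hat L_k^{(-)}\big)^2 .$$

Hence $E\|\bar g_k\|^2\le C/c_k^2$.

Next we repeat the bias calculation of Spall (1992). For large $k$, both design points in (2.2) lie in the ball of C.4. Taylor's formula gives

$$
\hat g_{k\ell}=\frac1{\Delta_{k\ell}}\left(g_k(\hat\theta_{k-1})^T\Delta_k+R_k+\frac{\epsilon_k^{(+)}-\epsilon_k^{(-)}}{2c_k}\right),\qquad |R_k|\le Cc_k^2 . \tag{3.2}
$$

We have $E(\Delta_{kj}/\Delta_{k\ell})=0$ for $j\ne\ell$, and $E|1/\Delta_{k\ell}|\le\beta^{1/2}$. The noise term has conditional mean zero by C.0. Thus, for large $k$,

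$$
\|\bar g_k-g_k(\hat\theta_{k-1})\|\le Cc_k^2\quad\text{a.s.} \tag{3.3}
$$

*Step 2: The steps are square summable.* By (2.1) and C.7,

$$
E_{k-1}G_k=\rho_kG_{k-1}+(1-\rho_k)\bar g_k,\qquad \rho_k\|G_{k-1}\|\le C\|s_{k-1}\| . \tag{3.4}
$$

Together with Step 1, this gives

$$
E\|s_k\|^2\le 3a_k^2E\|G_k-E_{k-1}G_k\|^2+C(a_k/c_k)^2+Ca_k^2\,E\|s_{k-1}\|^2 .
$$

By induction, every $E\|s_k\|^2$ is finite. The first two terms on the right are summable by C.8 and C.1, and eventually $Ca_k^2\le\frac12$. Summing over $k$ therefore yields $\sum E\|s_k\|^2<\infty$. Note also that $\sum a_k^2<\infty$ by C.1.

*Step 3: A bounded Lyapunov function.* Fix an integer $m\ge2$, on which constants may now depend. Define

$$
\psi(t)=(t-1/m)_+\,(m-t)_+,\qquad f(t)=\int_0^t u\,\psi(u)\,du,\qquad V(v)=f(\|v\|).
$$

Then $V$ is bounded and nonnegative, and $\nabla V(v)=\psi(\|v\|)\,v$ is bounded and Lipschitz. Write $\psi_k=\psi(\|\tilde\theta_{k-1}\|)$ and $\delta_k=\delta_k(1/m)$.

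If $\psi_k>0$, then $1/m<\|\tilde\theta_{k-1}\|<m$. In that case (3.3), C.2 and C.6 give

$$
(1-\rho_k)\,\tilde\theta_{k-1}^T\bar g_k\ \ge\ (1-\rho_k)(\delta_k-Cc_k^2)\ \ge\ \delta_k/2
$$

for all $k$ beyond a nonrandom index $K$.

Apply (2.3) to $\tilde\theta_k=\tilde\theta_{k-1}-s_k$, take conditional expectations, and use (3.4). Since $\nabla V$ is bounded, the smoothing term contributes at most $Ca_k\|s_{k-1}\|\le C(a_k^2+\|s_{k-1}\|^2)$. For $k>K$ we obtain

$$
E_{k-1}V(\tilde\theta_k)\le V(\tilde\theta_{k-1})-\tfrac12a_k\delta_k\psi_k+\xi_k , \tag{3.5}
$$

where $\xi_k=C(a_k^2+\|s_{k-1}\|^2+E_{k-1}\|s_k\|^2)$. By Step 2, $\sum\xi_k$ is integrable. Hence

$$
V(\tilde\theta_n)+\sum_{k=K+1}^n\big(\tfrac12a_k\delta_k\psi_k-\xi_k\big)
$$

is a supermartingale bounded below by the integrable variable $-\sum\xi_k$, and it converges a.s. Because $V\ge0$, it follows that a.s. $\sum a_k\delta_k\psi_k<\infty$ and $V(\tilde\theta_k)$ converges.

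The function $f$ increases strictly from $0$ to $f(m)$ on $[1/m,m]$ and is constant on either side. Suppose the limit of $V(\tilde\theta_k)$ lay strictly between $0$ and $f(m)$. Then $\|\tilde\theta_k\|$ would converge to a point of $(1/m,m)$, so $\psi_k$ would have a positive limit. This is incompatible with $\sum a_k\delta_k\psi_k<\infty=\sum a_k\delta_k$. The limit is therefore $0$ or $f(m)$, which means that a.s.

$$
\limsup_k\|\tilde\theta_k\|\le1/m\qquad\text{or}\qquad\liminf_k\|\tilde\theta_k\|\ge m .
$$

Outside one null set this holds for every $m$. On each remaining path, one of the two alternatives holds for infinitely many $m$, and (3.1) follows. ∎

We end the section with three remarks on applying the Proposition.

First, the numerical studies of S&C use decreasing gains and Bernoulli perturbations, so C.7 and C.8 impose no further restriction there. Those studies have $r=.001$, for which C.5 asks for a moment of order above $1000$. The Proposition accepts any positive order.

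Second, under the full C.0–C.7, one can dispense with C.8 for general perturbations if $E[(\epsilon_k^{(+)}-\epsilon_k^{(-)})^2\mid\Delta_k]\le C$. Indeed, Step 1 gives $E\|g_k(\hat\theta_{k-1})\|^2=O(c_k^{-2})$ for large $k$. Since $g_k(\hat\theta_{k-1})$ is independent of $\Delta_k$, (3.2) then gives $E\|\hat g_k\|^2=O(c_k^{-2})$. A tail of the series in C.8 is therefore finite. This suffices, because the induction in Step 2 can start from a step that is bounded by C.5.

Third, no moment assumption on $\hat\theta_k$ is needed if $L_k\ge0$ and $\limsup_k\delta_k(1)>0$. Applying C.6 along rays from $\theta^*$ gives

$$L_k(\theta)\ge\delta_k(1)\log\|\theta-\theta^*\|\quad\text{for }\|\theta-\theta^*\|\ge1.$$

On the second event in (3.1), $L_k(\hat\theta_{k-1}+c_k\Delta_k)$ then tends to infinity along a nonrandom subsequence. By C.3 and Fatou's lemma, that event is null.

## 4. Counterexamples When C.7 or C.8 Is Omitted

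### 4.1. Preliminaries

Both examples have $p=1$, $\hat\theta_0=0$ and $L_k(\theta)=1+\theta^2/2$, so every $L_k$ is minimized at $\theta^*=0$. Let $I_k$ be the indicator of $|\hat\theta_{k-1}|\le1$.

The measurement at the smaller design point is exact, and the one at the larger design point has error $I_ke_k$. The pairs $(\Delta_k,e_k)$ are independent across $k$, with $E(e_k\mid\Delta_k)=0$, $Ee_k^2\le1$ and $e_k\ge-1$. Thus C.0 holds, and

$$
\hat g_k=\hat\theta_{k-1}+\frac{I_ke_k}{2c_k|\Delta_k|}. \tag{4.1}
$$

In each example the gains satisfy C.1 and C.2 with $r=1/2$, and the $\Delta_k$ are i.i.d., symmetric and bounded, with $E\Delta_k^{-2}<\infty$. We will check that $|\hat\theta_k|\le2$ for all $k$. Conditions C.3–C.6 then hold in full, with $\delta_k(\eta)=\eta^2$ and any $\tau>0$.

These measurements can be realized in the control setting of S&C. Take the control $u=\theta$ and a resettable plant with two state coordinates. Let the second coordinate record the last control, so that its nominal value is $\hat\theta_{k-1}$. The first coordinate can then be made the square root of the nonnegative measurement just described. The loss is the square of that coordinate.

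### 4.2. The two examples

**Example 1: all conditions except C.7.** Let $\Delta_k$ be Bernoulli $\pm1$, so that C.8 holds. For each even $k\ge2$, set

$$
(a_{k-1},c_{k-1},\rho_{k-1})=(k^{-4},k^{-3},0),\qquad (a_k,c_k,\rho_k)=(k^{-1},k^{-1/4},k^{-2}).
$$

Let $e_{k-1}$ be an independent random sign, and let $e_k=0$. Put $\kappa_k=1-k^{-1}+k^{-3}$, which lies in $[\frac12,1]$. Then (2.1) and (4.1) give

$$
\hat\theta_{k-1}=(1-k^{-4})\hat\theta_{k-2}-\frac{I_{k-1}e_{k-1}}{2k},\qquad
\hat\theta_k=\lambda_k\hat\theta_{k-2}-\mu_kI_{k-1}e_{k-1},
$$

where

$$\lambda_k=\kappa_k(1-k^{-4})-k^{-3}\in[0,1],\qquad \mu_k=\tfrac12(1+\kappa_k/k)\in[\tfrac12,1].$$

The noise terms have size at most $1$ and vanish unless $|\hat\theta_{k-2}|\le1$. By induction, all iterates lie in $[-2,2]$.

If $\hat\theta_k\to0$, then eventually $I_{k-1}=1$, so $|\hat\theta_k-\lambda_k\hat\theta_{k-2}|\ge\frac12$ for all large even $k$. This is a contradiction, and no sample path converges to $\theta^*$.

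**Example 2: all conditions except C.8.** Take $a_k=k^{-1}$, $c_k=k^{-1/3}$ and $\rho_k=0$, so that C.7 holds. Let $\Delta_k$ have density $\frac32t^2$ on $[-1,1]$, which gives $E\Delta_k^{-2}=3$. The event

$$A_k=\{\tfrac12k^{-1/6}\le|\Delta_k|\le k^{-1/6}\}$$

has probability $\frac78k^{-1/2}$.

Off $A_k$, put $e_k=0$. On $A_k$, given $\Delta_k$, put $e_k=\sqrt k-1$ with probability $k^{-1/2}$ and $e_k=-1$ otherwise. Then $E(e_k\mid\Delta_k)=0$ and $Ee_k^2=P(A_k)(\sqrt k-1)\le1$. By (4.1),

$$
\hat\theta_k=(1-k^{-1})\hat\theta_{k-1}-\mu_kI_k\,e_k/\sqrt k
$$

for some random $\mu_k\in[\frac12,1]$. Since $|e_k|\le\sqrt k$, the same induction gives $|\hat\theta_k|\le2$.

Convergence to $0$ would force $e_k/\sqrt k\to0$. But for $k\ge2$ the events $\{e_k=\sqrt k-1\}$ are independent and have probability $7/(8k)$. By the second Borel–Cantelli lemma, infinitely many of them occur a.s. Hence $P(\hat\theta_k\to\theta^*)=0$.

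## 5. Concluding Remarks

Once the two facts used in its original proof are stated as conditions, the convergence theorem of S&C follows from the single inequality (3.5). Without either fact the theorem is false. With nonincreasing gains and Bernoulli perturbations it holds as published.

The proof also separates the roles of the assumptions. The unbracketed conditions force the estimate either to converge to $\theta^*$ or to escape to infinity, and a moment bound is needed only to rule out escape. Constant gains and smoothing weights that do not tend to zero are outside the scope of this argument.
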